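# The Computational Price of Time-Varying Attack Intensities in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much computation a defender needs in Repeated Stackelberg Security Games (RSSGs) with time-varying attack intensities. Such a game has $N$ targets and $K$ attacker types, and each attacker strikes up to $F$ targets. The known no-regret algorithms take time exponential in $\min\{N,KF\}$. We show that the time needed to reach normalized average regret $\varepsilon$, or to compute an $\varepsilon$-optimal commitment, is $\exp(\widetilde\Theta(\Phi))$, where

$$\Phi=\min\Big\{\kappa F,\ \frac{\sqrt{K\kappa}}{\varepsilon},\ \frac{\kappa}{\varepsilon^2}\Big\},\qquad \kappa=\min\{K,N/F\}.$$

For the upper bound, a deterministic algorithm builds one menu of strategies that serves all types and intensities at once. It runs in quasi-polynomial time when $F=\Omega(N)$ and $\varepsilon$ is fixed, for any number of types. The lower bound assumes the randomized Exponential Time Hypothesis and holds once $K$, $F$ and $1/\varepsilon$ exceed an absolute constant. The matching bound on menu size is unconditional. Finally, we prove that varying intensity alone rules out efficient learning. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$, even against a single attacker of known type.

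## 1 Introduction

In a Stackelberg security game, a defender announces how often each target will be protected, and an attacker then chooses where to strike (Conitzer and Sandholm, 2006). Deployments such as airport patrol scheduling (Pita et al., 2008) depend on computing a good commitment. When the attackers change over time, the defender must also learn (Balcan et al., 2015).

Chen, Zhang, Wang and Ji (2026) recently allowed the number of attacked targets, called the attack intensity, to vary between rounds. They obtain $O(\sqrt T)$ regret under both full and aggregate feedback. However, their first algorithm solves a mixed-integer program whose worst-case guarantee is an enumeration of $O(N^{KF})$ linear programs. Their second keeps weights on up to $(NK)^{O(N)}$ strategies. It was not known whether this cost is necessary, or how much of it disappears if the defender tolerates a small error.

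A further challenge is to isolate the role of intensity. Existing strong hardness results use many attacker types, so they do not say whether varying intensity makes the problem any harder. We answer these questions.

**Table 1.** Comparison with related works. Tildes hide factors polylogarithmic in $NK/\varepsilon$.

| Results | Types | Intensity | Accuracy | Complexity |
|---|---|---|---|---|
| **Theorems 1 and 2** | $K$ | varying | $\varepsilon$ | $\exp(\widetilde\Theta(\Phi))$ |
| **Theorem 3** | one | varying | $1/\mathrm{poly}(N)$ | strongly NP-hard |
| Korzhyk et al. (2011) | one | fixed | exact | weakly NP-hard |
| Li et al. (2016) | $K$ | one target | exact | strongly NP-hard |
| Chen et al. (2026) | $K$ | varying | exact | $\exp(\widetilde O(\min\{N,KF\}))$ |

**Our Contributions.**

***An approximation scheme for all types and intensities.*** In time $\exp(\widetilde O(\Phi))$ we compute a set of strategies that approximately dominates every strategy. Learning on this set requires only aggregate feedback. Since $\Phi\le N/(F\varepsilon^2)$, the exponent is small when attacks are broad, however many types there are.

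***Matching lower bounds.*** Each of the three terms in $\Phi$ is tight. At $\varepsilon=1/F$ we have $\Phi=\min\{N,KF\}$, so the enumerations of Chen et al. are essentially optimal for $\sqrt T$ regret with a polynomial coefficient.

***Hardness from intensity alone.*** If the defender may leave coverage unused, a constant number of types with fixed intensities can be learned in polynomial time. One type with varying intensity cannot, unless $\mathrm{NP}=\mathrm{RP}$.

### 1.1 Related Works

**Online learning in Stackelberg games.** Balcan et al. (2015), Bernasconi et al. (2023), Balcan et al. (2025) and Personnat et al. (2025) bound regret with algorithms whose worst-case running time is exponential. Daskalakis and Syrgkanis (2016) give a learner that is efficient given an offline oracle. They, and Castiglioni et al. (2020), also derive online hardness from offline hardness, in auctions and persuasion respectively. We use the same standard conversion.

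**Complexity of multi-target attacks.** Korzhyk et al. (2011) prove weak NP-hardness for one attacker with several resources. Li et al. (2016) prove strong NP-hardness by letting each of many types check one constraint. In our reductions each *intensity* checks a constraint, so one type checks many. De Nittis and Gatti (2018) study an unknown number of attacker resources in a different, patrolling model.

**Approximation by sampling.** Our menus are approximate Pareto sets in the sense of Papadimitriou and Yannakakis (2000), whose general bound is exponential in the number of objectives, here $KF$. We borrow merge-and-reduce (Bentley and Saxe, 1980) and relative-error sampling (Li et al., 2001). The benefit of broad attacks resembles that of density in Arora et al. (1999). The lower bound spreads information with a randomized Hadamard transform (Ailon and Chazelle, 2009), in the spirit of Kashin representations (Lyubarskii and Vershynin, 2010).

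## 2 RSSGs and Approximate Defense

**Model.** We follow Chen et al. (2026). Let $N\ge2$ and $1\le F\le N$. If target $j$ is attacked while it has coverage $x\in[0,1]$, a type-$k$ attacker and the defender receive, respectively,

$$u_j^k(x)=\lambda_j^k(1-x)+\rho_j^kx,\qquad d_j(x)=\lambda_j^r(1-x)+\rho_j^rx .$$

The numbers $\lambda_j^k,\rho_j^r\in[0,1]$ and $\rho_j^k,\lambda_j^r\in[-1,0]$ are known rationals, and $L$ denotes the input length. The defender chooses $\mathbf w$ in the simplex $\mathcal W$. We also consider the budget sets $\mathcal W_B=\{\mathbf w\in[0,1]^N:\sum_jw_j\le B\}$.

An attacker of intensity $l$ attacks its $l$ best targets. It breaks ties in the defender's favor, and then by index. Call a pair $(j,x)$ an *option*. Type $k$ orders all options by decreasing $u_j^k(x)$, then decreasing $d_j(x)$, then increasing $(j,x)$. The defender's payoff $f_l^k(\mathbf w)$ is the sum of $d_j(w_j)$ over the first $l$ of the options $(j,w_j)$. This definition makes sense for all $\mathbf w\in[0,1]^N$ and $0\le l\le N$.

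In each round at most $C$ attackers arrive, with intensities at most $F$, according to a sequence fixed in advance. Their payoffs add. Full information reveals their types and intensities after the round. Aggregate feedback reveals only the number of attacks on each target. The regret $R(T)$ is measured against the best fixed strategy, and the *normalized average regret* is $\mathbb E[R(T)]/(CFT)$.

**Definition 1.** For a prior $\mathbf q$ on $[K]\times[F]$, let $f_{\mathbf q}=\sum_{k,l}q_{kl}f_l^k$. A strategy is *$\varepsilon$-optimal* if it maximizes $f_{\mathbf q}$ up to $\varepsilon F$. A set $V$ of feasible strategies is an *$\varepsilon$-menu* if for every feasible $\mathbf w$ there is $\mathbf w'\in V$ with

$$f_l^k(\mathbf w')\ge f_l^k(\mathbf w)-\varepsilon F\qquad\text{for all }k\in[K],\ l\in[F].$$

An $\varepsilon$-menu contains an $\varepsilon$-optimal strategy for every prior. Throughout, $0<\varepsilon\le1$ and

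$$\Lambda=\ln\frac{2NK}{\varepsilon},\qquad \Psi(\delta)=\min\Big\{\frac{\sqrt{K\kappa}}{\delta},\frac{\kappa}{\delta^2}\Big\}.$$

Thus $\Phi=\min\{\kappa F,\Psi(\varepsilon)\}$ and $\Psi(\varepsilon)\ge\kappa/\varepsilon$.

**Lemma 1 (Stability).**

1. $|f_l^k(\mathbf w)-f_{l'}^k(\mathbf w)|\le|l-l'|$.
2. Changing one coordinate of $\mathbf w$ replaces at most one attacked option, and so changes $f_l^k$ by at most 2.
3. Let $S$ be the set attacked by $(k,l')$ at $\mathbf w$, where $l'\le F$. If $S$ is also a best response at $\mathbf w'$, and $|w_j'-w_j|\le1/G$ for $j\in S$, then $f_l^k(\mathbf w')\ge f_l^k(\mathbf w)-2F/G-2|l-l'|$.

*Proof.* Part 1 holds because $|d_j|\le1$. For part 2, both attacks contain the first $l-1$ unchanged options. For part 3, optimistic tie-breaking and the 2-Lipschitz continuity of $d_j$ give the case $l=l'$. Then apply part 1 twice. ∎

## 3 Approximate Computation for Extended RSSG

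Set

$$G=\lceil8/\varepsilon\rceil,\qquad b=\lfloor\varepsilon F/16\rfloor,\qquad \delta=\frac{\varepsilon}{80\lceil\log_2N\rceil}.$$

### 3.1 Finite coverage levels

Rounding $\mathbf w$ to a grid can change every best response. Instead, we preserve all comparisons with a few *pivot* targets. About $\kappa/\varepsilon$ pivots suffice to place one near every rank of every type.

**Lemma 2 (Pivot reduction).** For $p\ge1$, one can list in time $(2NKG)^{O(p)}\mathrm{poly}(L)$ product sets $X_1\times\dots\times X_N\subseteq[0,1]^N$, with $|X_j|\le G+1+KN$, that have the following property. For every $\mathbf w$ and every set $P$ of at most $p$ targets, some listed set contains a point $\mathbf w'$ such that:

- $\sum_jw_j'\le\sum_jw_j$ and $\|\mathbf w'-\mathbf w\|_\infty\le1/G$;
- for all $i\in P$ and all $j,k$, each weak inequality between $u_i^k$ and $u_j^k$ that holds at $\mathbf w$ also holds at $\mathbf w'$.

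### 3.2 Merging partial strategies

Fix one product set, and let $\mathcal O$ be its set of options. A *partial strategy* $x$ on $J\subseteq[N]$ selects one option for each target in $J$. A *prefix* $I$ is an initial segment of some type's order on $\mathcal O$. Give an option $o=(j,z)$ the weights $\omega_0(o)=1$ and $\omega_1(o)=2+d_j(z)$, and put

$$W_{I,a}(x)=\frac{F|J|}{N}+\sum_{o\in x\cap I}\omega_a(o),\qquad a\in\{0,1\}.$$

Two partial strategies on $J$ are *close* if all their values $W_{I,a}$ agree within a factor $1+\delta$. These values add over disjoint sets of targets. The offset $F|J|/N$ makes the next bound independent of $J$.

**Lemma 3 (Packing bound).** A family of partial strategies on $J$, no two of which are close, has at most $\exp(O(\Psi(\delta)\Lambda^2))$ members.

The proof describes $x$ by about $m$ quantiles per type, together with a random sample that interpolates between them. The sample needs about $N/(Fm\delta^2)$ targets. Balancing this against $Km$ gives the middle term of $\Phi$.

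> **Algorithm 1: Pivot-and-merge construction of a menu**
>
> 1. If $\varepsilon F<16$ or $\kappa F\le\Psi(\varepsilon)$, use the enumeration in Appendix A.3 and stop.
> 2. List the product sets of Lemma 2 with $p=\lceil\min\{KF/b,\ 1+(N/b)\ln(KF)\}\rceil$.
> 3. For each product set, process a balanced binary tree whose leaf $j$ holds the options in $X_j$. At each internal node:
>    - form all unions of one partial strategy from each child;
>    - scan them by increasing total coverage, and keep each one that is not close to one already kept.
> 4. Return the root strategies whose total coverage is within the budget. For $\mathcal W$, add any unused coverage to target 1.

### 3.3 Running-time guarantee

**Theorem 1 (Menu construction).** For $\mathcal W$ and for every $\mathcal W_B$, Algorithm 1 returns an $\varepsilon$-menu of size $\exp(O(\Phi\Lambda^4))$ in time $\exp(O(\Phi\Lambda^4))\,\mathrm{poly}(L)$.

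When few type–intensity pairs occur, a simpler method is fully polynomial.

**Proposition 1 (Few pairs).** If only $D$ known pairs $(k,l)$ occur, an $\varepsilon$-menu for these pairs over $\mathcal W_B$ can be computed in time $(2NK/\varepsilon)^{O(D)}\mathrm{poly}(L)$.

The proofs for this section are in Appendix A.

## 4 Online Learning with Aggregate Feedback

We run EXP2 (Bubeck et al., 2012) on the menu, using the payoff coordinates of Chen et al. (2026). The proof of their Theorem 2 applies to any finite set $V$. It gives expected regret $O(CKF^2\sqrt{T\log|V|})$ against the best member of $V$. A 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008) changes only the constant, and makes the work per round polynomial in $|V|$ and $L$. Restricting to an $\varepsilon$-menu loses at most $\varepsilon CF$ per round. This proves the following.

**Corollary 1.** Under aggregate feedback, a learner using $\exp(O(\Phi\Lambda^4))\,\mathrm{poly}(L)$ operations per round achieves

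$$\mathbb E[R(T)]\le\varepsilon CFT+O\big(CKF^2\Lambda^2\sqrt{\Phi T}\big).$$

In particular, normalized average regret $2\varepsilon$ is reached after $\mathrm{poly}(N,K,1/\varepsilon)$ rounds.

Likewise, Proposition 1 with $\varepsilon=T^{-1/2}$ gives a polynomial-time learner over $\mathcal W_B$ whenever $D$ is constant. Its regret grows as $\sqrt{T\log T}$ with a polynomial coefficient.

## 5 Lower Bounds under Full Information

All results in this section hold for both $\mathcal W$ and $\mathcal W_1$.

### 5.1 Optimality of the exponent

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\eta>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{\eta n})$. We use a standard consequence of sparsification (Impagliazzo et al., 2001), quasi-linear PCPs (Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact 1.** There are constants $\Delta\ge3$, $\gamma\in(0,1)$ and $c$ for which rETH implies the following. No bounded-error algorithm running in time $\exp(O(n/\log^cn))$ estimates, within $\gamma n$, the maximum cut of $n$-vertex graphs of maximum degree at most $\Delta$.

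Let $K_0$ be a sufficiently large absolute constant. Call $(N,K,F,\varepsilon)$ *admissible* if $K,F,1/\varepsilon\ge K_0$ and $N\ge F$.

**Theorem 2 (Matching lower bounds).**

**(a)** For every admissible tuple, there is a game in which every $\varepsilon$-menu has at least $\frac12\exp(\Omega(\Phi))$ members.

**(b)** Assume rETH. Take any sequence of admissible tuples, indexed by $i$ and computable in time $\mathrm{poly}(i)$, with $\Phi=\Theta(i)$ and $N,K,1/\varepsilon\le\mathrm{poly}(i)$. On games with these parameters, time $\exp(\Phi/\log^c\Phi)\,\mathrm{poly}(L)$ does not suffice to find an $\varepsilon$-optimal strategy for a given prior. Nor can a full-information learner guarantee normalized average regret $\varepsilon$ within this total time, even if it chooses the horizon.

Part (b) covers every polynomial scaling of the parameters. In the reduction, each type–intensity pair evaluates a Lipschitz function of the number of covered targets in a chosen set. A variable must move that number by about $\varepsilon F$ to be noticed. Giving each variable its own targets would therefore encode only $N/(\varepsilon F)$ variables. We instead let $h$ variables share about $\varepsilon F\sqrt h$ targets through a Hadamard matrix. The proof is in Appendix B.

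### 5.2 A single attacker type

**Theorem 3 (Hardness from intensity alone).** Let $K=1$, and let all utilities be ratios of integers bounded by $\mathrm{poly}(N)$. It is NP-hard to maximize $f_{\mathbf q}$ within a certain inverse polynomial in $N$, even when $\mathbf q$ is uniform on its support. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has expected regret $\mathrm{poly}(N)\,T^{1-\beta}$ for a constant $\beta>0$. This holds even with $C=1$ and full information.

The proof is in Appendix C. It covers the single-type problem for which Chen et al. (2026, Section 3) introduce their mixed-integer program.

## 6 Conclusion

Under rETH, and up to polylogarithmic factors, $\Phi$ is the exponent of the time needed for both planning and learning in RSSGs. Aggregate feedback and full information have the same exponent. When $N\ge KF$, letting intensities vary raises it from at most $K$ to $K\min\{F,1/\varepsilon\}$.

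Theorem 2 does not cover $K<K_0$ or $F<K_0$. In particular, we leave open the exact exponent for one type. Its instances also use utilities with $O(F+\log N)$ bits, whereas those of Theorem 3 need only $O(\log N)$.

## Appendix A. Proofs for the approximation algorithm

### A.1 Pivot reduction

*Proof of Lemma 2.* Consider the equations $w_j=g/G$ for $g=0,\dots,G$, and the equations $u_i^k(w_i)=u_j^k(w_j)$. There are at most $E=N(G+1)+KN^2$ of them.

Given $\mathbf w$ and $P$, intersect a closed grid box containing $\mathbf w$ with the inequalities that must be preserved. This polytope contains $\mathbf w$. Let $\mathbf w'$ be a vertex that minimizes total coverage. It has both required properties, so it remains to list it.

The equations tight at $\mathbf w'$ determine it uniquely, and each involves at most one coordinate outside $P$. For each $j\notin P$, choose a tight equation with a nonzero coefficient on $w_j$, and use it to eliminate $w_j$. The remaining equations determine $\mathbf w'_P$. Each is an original equation or is obtained from two of them. Choosing $|P|$ independent ones leaves at most $(2E^2)^{|P|}$ candidates for $\mathbf w'_P$.

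Enumerate $P$ and the candidates that lie in $[0,1]^P$. For $i\in P$, put $X_i=\{w_i'\}$. For $j\notin P$, let $X_j$ contain the grid points and the solutions $z\in[0,1]$ of $u_j^k(z)=u_i^k(w_i')$, over all $i\in P$ and all $k$ for which $u_j^k$ is nonconstant. The equation chosen for $j$ shows that $w_j'\in X_j$. ∎

### A.2 The packing bound

*Proof of Lemma 3.* We encode each $x$ in $O(\Psi(\delta)\Lambda^2)$ bits, from which every $W_{I,a}(x)$ can be recovered with relative error $\delta/3$. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, partial strategies with the same code are close, which proves the lemma.

Write $\beta=F|J|/N$ and $r=N/F$. For a prefix $I$, write $n=|x\cap I|$. Then $W_{I,a}(x)\ge n+\beta$.

**Step 1: Anchors.** For a real $m\ge1$, define ranks $n_0=0$ and $n_{i+1}=n_i+1+\lfloor n_i/m\rfloor$. Only $O(m\Lambda)$ of them are at most $|J|$. For each type and each such positive rank, record:

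- the option of $x$ at that rank, which we call an *anchor*;
- the total $\omega_1$-weight of $x$ up to that rank, rounded to a multiple of $\delta\beta/12$.

This takes $O(Km\Lambda^2)$ bits.

Given $I$, the decoder finds the last anchor of the relevant type in $I$. Let $I'$ be the part of $I$ after it, or all of $I$ if there is none. Then $|x\cap I'|\le n/m$. If no anchors are recorded, the same inequality holds with $m=1$ and $I'=I$. It remains to estimate each weight of $x\cap I'$ within $t=\delta(n+\beta)/4$.

**Step 2: The case $K\le r$.** Take $m=12/\delta$ and use the estimate zero. The error is at most $3n/m\le t$. The code has the required length because $\Psi(\delta)=K/\delta$.

**Step 3: The case $K>r$.** If $K\le r/\delta^2$, take $m=\sqrt{r/K}/\delta$. Otherwise take $m=1$ and record no anchors. In both cases $1\le m\le1/\delta$.

Sample each option of $x$ independently with probability

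$$\pi=\min\{1,\ c_1\Lambda/(\delta^2m\beta)\},$$

where $c_1$ is a large constant. Estimate a weight of $x\cap I'$ by the sampled weight divided by $\pi$. If $\pi=1$, this is exact. Otherwise the summands are at most $M=3/\pi$ and the variance is at most $v=9n/(m\pi)$. For $n>0$, the inequality $(n+\beta)^2\ge4n\beta$ gives

$$\frac{t^2}{v}\ge\frac{\delta^2\beta m\pi}{36}=\frac{c_1\Lambda}{36},\qquad \frac tM\ge\frac{\delta\beta\pi}{12}\ge\frac{c_1\Lambda}{12}.$$

For $n=0$ there is no error. There are $e^{O(\Lambda)}$ pairs $(I,a)$. By Bernstein's inequality and a union bound, all estimates are within $t$ with probability above $1/2$. By Markov's inequality, the sample has size at most $2\pi|J|\le2c_1\Lambda r/(\delta^2m)$ with probability at least $1/2$. Record a sample with both properties.

The sample costs $O(\Lambda^2r/(\delta^2m))$ bits. If $K\le r/\delta^2$, then $Km=r/(\delta^2m)=\Psi(\delta)$. Otherwise only the sample is recorded, and $r/\delta^2=\Psi(\delta)$. ∎

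### A.3 Proof of Theorem 1

**Step 1: Enumeration.** Suppose $\varepsilon F<16$ or $\kappa F\le\Psi(\varepsilon)$. Then $\min\{N,KF\}=\kappa F\le16\Phi$.

If $N\le KF$, output every feasible point determined by $N$ equations chosen from those of A.1 and the budget equation. Given $\mathbf w$, consider the feasible points in its grid box that preserve all its weak comparisons. Every vertex of this polytope is output.

If $KF<N$, enumerate an ordered list of the first $F$ targets for each type, and a grid interval for each listed target. For each choice, use linear programming to output a feasible point weakly consistent with it, if one exists.

Both methods take time $\exp(O(\kappa F\Lambda))\,\mathrm{poly}(L)$. By Lemma 1(3), they lose at most $2F/G\le\varepsilon F$.

From now on $\Phi=\Psi(\varepsilon)$ and $\varepsilon F\ge16$, so $b\ge\varepsilon F/32$.

**Step 2: Choosing pivots.** Fix a feasible $\mathbf w$. For each type, cut its first $b\lfloor F/b\rfloor$ targets into consecutive blocks of size $b$. There are at most $KF/b$ blocks in total. Among any collection of blocks, some target lies in at least a $b/N$ fraction. Greedy selection therefore gives a set $P$ that meets every block, with $|P|\le p=O(\kappa\Lambda/\varepsilon)$.

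Take $\mathbf w'$ from Lemma 2. For each $(k,l)$, some pivot has rank $l'\le F$ for type $k$ at $\mathbf w$, with $|l-l'|\le2b$. All comparisons with this pivot are preserved, so the first $l'$ targets remain a best response at $\mathbf w'$. Lemma 1(3) gives

$$f_l^k(\mathbf w')\ge f_l^k(\mathbf w)-2F/G-4b\ge f_l^k(\mathbf w)-\varepsilon F/2 .$$

**Step 3: Merging.** Consider a node of height $i$. Every partial strategy on its targets has a retained substitute that uses no more coverage and whose values $W_{I,a}$ agree with its own within $(1+\delta)^i$. This follows by induction. Unions preserve the factor by additivity, and pruning contributes one further factor.

At the root we obtain a substitute $\mathbf w''$ for $\mathbf w'$ with factor at most $1+\xi$, where $\xi=\varepsilon/40$. Fix $(k,l)$, and let $I$ be the type-$k$ prefix ending at the $l$-th option of $\mathbf w'$. Then

$$W_{I,0}(\mathbf w')=F+l\le2F,\qquad W_{I,1}(\mathbf w')=F+2l+f_l^k(\mathbf w')\le4F.$$

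The number $l''$ of options of $\mathbf w''$ in $I$ therefore satisfies $|l''-l|\le2\xi F$. Hence

$$f_{l''}^k(\mathbf w'')=W_{I,1}(\mathbf w'')-F-2l''\ge f_l^k(\mathbf w')-8\xi F.$$

By Lemma 1(1), $f_l^k(\mathbf w'')\ge f_l^k(\mathbf w')-\varepsilon F/4$. Adding unused coverage to target 1 costs at most $2\le\varepsilon F/8$. The total loss is below $\varepsilon F$.

**Step 4: Running time.** There are $\exp(O(\kappa\Lambda^2/\varepsilon))$ product sets. Since $\Psi(\delta)=O(\Phi\Lambda^2)$, Lemma 3 bounds every retained list by $\exp(O(\Phi\Lambda^4))$. Each node takes time polynomial in this bound and $L$. ∎

### A.4 Proof of Proposition 1

Apply Lemma 2 with $p=D$. For each pair $(k,l)$, use the target of rank $l$ for type $k$ as a pivot. By Lemma 1(3), the resulting point $\mathbf w'$ loses at most $2F/G$.

For each product set, enumerate one prefix per pair. Run a dynamic program over the targets. For each prefix, the state records the number of selected options in it and the sum of their values $\lfloor Gd_j\rfloor$. Keep a partial strategy of least coverage for each state, and output the feasible final strategies. There are $(2NKG)^{O(D)}$ choices and states.

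When each prefix ends at the $l$-th option of $\mathbf w'$, the strategy kept for the state of $\mathbf w'$ is feasible and loses at most a further $F/G$. ∎

## Appendix B. Proof of the matching lower bounds

### B.1 Intensities as tests

Consider a set of *switches*, divided into at most $Qm$ *pools* of size $s$. A *test* $e$ consists of:

- a nonempty set $A_e$ of at most $s$ switches, drawn from at most two pools;
- a function $g_e:\{0,\dots,|A_e|\}\to\mathbb Z$ whose increments are $\pm1$.

Fix a family of tests in which each pool meets at most $\chi$ tests. For a subfamily $\mathcal T$ and a set $Y$ of switches, put $\Gamma_{\mathcal T}(Y)=\sum_{e\in\mathcal T}g_e(|A_e\cap Y|)$.

**Lemma 4.** Suppose $N\ge(Q+4)ms+1$, $K\ge4\chi Q$ and $F\ge3ms$. One can construct in polynomial time a game and a map $\mathbf w\mapsto Y(\mathbf w)$ with the following property. For every $\mathcal T$ one can compute a prior $\mathbf q$ and numbers $\ell_0$ and $0<Z\le7\chi Qm$ such that $\ell(\mathbf w)=-Zf_{\mathbf q}(\mathbf w)-\ell_0$ satisfies:

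1. $\ell(\mathbf w)\ge\frac12\Gamma_{\mathcal T}(Y(\mathbf w))-2Z$ for all $\mathbf w\in\mathcal W_1$;
2. for every $Y$, some $\mathbf w\in\mathcal W$ has $\ell(\mathbf w)\le\frac12\Gamma_{\mathcal T}(Y)$.

*Proof.* **Step 1: Targets.** The targets are the switches, $4ms$ *markers*, and at least one dummy. Each has a *damage* $a_j$, and we set $\lambda_j^r=-a_j$ and $\rho_j^r=0$. Switches have damage $1/2$. Half of the markers have damage 1, and all remaining targets have damage 0. Total coverage is at most 1, so an attack of total damage $a$ has $-f_l^k\in[a-1,a]$.

Each type will assign an integer *base depth* $\tau_j^k\ge0$ to some switches and markers. For these targets put

$$u_j^k(w_j)=N^{-1}4^{-\tau_j^k}(1-w_j/\theta_j),$$

where $\theta_j=1/N$ for switches and $\theta_j=1$ for markers. All other attacker utilities are identically zero. These utilities lie in the allowed ranges.

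The *shift* of target $j$ is $-\log_4(1-w_j/\theta_j)$, or $\infty$ if $w_j\ge\theta_j$. Its *depth* is its base depth plus its shift. Each type attacks targets of finite depth first, in increasing order of depth. A marker with coverage at most $1/2$ has shift at most $1/2$. Steps 2 and 3 assume this for all markers.

Let $S=s+3$. A switch is *up* if its shift is at most $3/2$, *down* if its shift lies in $[S-1,S+3/2]$, and *stray* otherwise. Let $Y(\mathbf w)$ be the set of down switches.

**Step 2: Test types.** Each test shares a pool with fewer than $2\chi$ others, and there are at most $\chi Qm$ tests. By greedy coloring, they split into at most $2\chi+\chi Q$ batches, each consisting of at most $m$ tests with disjoint sets. Create one type for each batch.

For the $p$-th test $e$ of a batch, give the switches of $A_e$ base depth $o_p=(p-1)(S+2)$. For $i=1,\dots,|A_e|$, give base depth $o_p+1+i$ to a marker not yet used by this type, of damage

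$$\tfrac12\big(1+g_e(i)-g_e(i-1)\big).$$

Give $ms$ further markers base depth $m(S+2)$. Associate with $e$ the intensity $|A_e|+2\sum_{e'}|A_{e'}|$, summing over the earlier tests of the batch. The type has at least this many markers, so it never attacks a target to which it assigns no depth.

Suppose no switch is stray, and let $y=|A_e\cap Y(\mathbf w)|$. The attack associated with $e$ contains all targets of earlier tests, the $|A_e|-y$ up switches of $A_e$, and the first $y$ markers of $e$. Its damage is a constant plus $g_e(y)/2$.

**Step 3: Guard types.** Split the switches into at most $Q$ groups of size at most $ms$, and create one type for each group. For a group of size $g$, its switches have base depth 0. Three layers of $g$ markers have base depths $1$, $S-1$, $S+1$ and damages $1$, $0$, $1$. The intensities are $g$, $2g$ and $3g$. Altogether we use at most $2\chi+\chi Q+Q\le K$ types.

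Let $x_i$ count the group's switches that are not attacked at intensity $ig$. That attack contains the first $i-1$ layers and $x_i$ markers of layer $i$. The three damages therefore sum to

$$\tfrac72g+\tfrac12(x_1-x_2+x_3).$$

A switch attacked at intensity $g$ precedes some marker of layer 1, so it is up. A switch attacked at $3g$ but not at $2g$ follows some marker of layer 2 and precedes some marker of layer 3, so it is down. Exactly $x_1-x_2+x_3$ switches are in neither class, so this number is at least the number of stray switches in the group. It is zero when the markers are uncovered and every switch has shift $0$ or $S$.

**Step 4: The prior.** Give weight 1 to the type–intensity pair of each test in $\mathcal T$, and weight $2\chi m$ to each guard pair. The total weight is $Z\le7\chi Qm$. Let $\mathbf q$ be the normalized weights, and let $\ell_0$ be the weighted sum of the constants in Steps 2 and 3.

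For part 2, give shift $S$ to the switches in $Y$. This costs less than $1/N$ each. Put all remaining coverage on a dummy.

For part 1, at most one marker has coverage above $1/2$. Uncovering it changes the weighted damage by at most $Z$. After that, each stray switch adds at least $\chi m$ to the weighted guard damage. Uncovering a stray switch affects at most $\chi$ test types, hence at most $\chi m$ test pairs, each by at most 1. The guard penalty thus pays for uncovering all stray switches, which leaves $Y(\mathbf w)$ unchanged. The original weighted damage is therefore at least $\ell_0+\frac12\Gamma_{\mathcal T}(Y(\mathbf w))-Z$. Passing from damage to payoff costs at most another $Z$. ∎

### B.2 Encoding $\Omega(\Phi)$ variables

Take $\Delta$ and $\gamma$ from Fact 1, and fix the constants

$$\Delta'=\Delta(\Delta+2),\qquad\alpha=\frac{\gamma}{400\Delta'},\qquad c_0=\Big(\frac{\alpha^2}{16(\Delta+7)}\Big)^2 .$$

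Let $K'=\lfloor K/(8\Delta')\rfloor$ and $t=\min\{K',\lfloor N/F\rfloor\}=\Theta(\kappa)$. Let $h$ be the largest power of two not exceeding $\min\{K'/t,\ c_0/\varepsilon^2,\ c_0F\}$. Admissibility ensures $t,h\ge1$. Define

$$U=\Big\lceil\frac{\max\{\varepsilon F,\sqrt h\}}{\alpha}\Big\rceil,\quad R=\Big\lceil\frac{U}{\alpha\sqrt h}\Big\rceil,\quad s=4hR,\quad m=\Big\lfloor\frac{F}{(\Delta+7)s}\Big\rfloor,\quad n=thm .$$

We have $s\le16\alpha^{-2}\max\{\varepsilon F\sqrt h,h\}\le F/(\Delta+7)$, so $m\ge1$. Moreover,

$$n=\Omega\Big(\kappa\min\Big\{\frac{\sqrt h}{\varepsilon},F\Big\}\Big)=\Omega\Big(\kappa\min\Big\{\frac{\sqrt{K/\kappa}}{\varepsilon},\frac1{\varepsilon^2},\frac{\sqrt F}{\varepsilon},F\Big\}\Big)=\Omega(\Phi).$$

The last step uses $\sqrt F/\varepsilon\ge\min\{F,\varepsilon^{-2}\}$.

With $Q=(\Delta+2)t$ and $\chi=2\Delta h$, the hypotheses of Lemma 4 hold. Indeed, $(Q+4)ms+1\le(\Delta+7)tms\le tF\le N$, while $4\chi Q=8\Delta'th\le K$ and $3ms\le F$. We also obtain

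$$Z\max\{1,\varepsilon F\}\le14\Delta'\alpha\,nU.\tag{B.1}$$

Consider a graph with $n$ vertices and maximum degree at most $\Delta$. Color it properly with $\Delta+1$ colors, and split the color classes into *clusters* of size at most $h$. This can be done with at most $n/h+\Delta+1\le Qm$ clusters.

Give each cluster a pool made of $2h$ cells $(i,\pm)$, $i\in[h]$, with $2R$ switches in each cell. Assign the vertices of the cluster distinct rows of an $h\times h$ Hadamard matrix. Multiply the row of vertex $v$ by a sign $\sigma_v$, and call the result $H_v$. Let $A_v$ be the union of the cells $(i,H_{vi})$. For $\zeta\in\{\pm1\}^n$, define

$$y_v(Y)=|A_v\cap Y|-hR,\qquad \mathrm{err}(\zeta)=\min_Y\sum_v|y_v(Y)-U\zeta_v|.$$

**Lemma 5.** If the products $\sigma_v\zeta_v$ are independent uniform signs, then $\mathbb E\,\mathrm{err}(\zeta)\le2(\Delta+2)\alpha\,nU$.

*Proof.* Within one cluster, put $x^*=(U/h)\sum_v\zeta_vH_v$. Orthogonality gives $\langle H_v,x^*\rangle=U\zeta_v$. Let $x$ be a nearest integer point of $[-R,R]^h$. Let $Y$ contain $R\pm x_i$ switches of cell $(i,\pm)$, so that $y_v(Y)=\langle H_v,x\rangle$.

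Each $x_i^*$ is a Rademacher sum of variance at most $U^2/h$, so $\mathbb E(x_i^*)^4\le3U^4/h^2$. Also $(x_i-x_i^*)^2\le\frac14+(x_i^*)^4/R^2$. Hence

$$\mathbb E\|x-x^*\|_2^2\le\frac h4+\frac{3U^4}{hR^2}\le4\alpha^2U^2 .$$

By orthogonality and Cauchy–Schwarz, $\sum_v|\langle H_v,x-x^*\rangle|\le h\|x-x^*\|_2$. This has expectation at most $2\alpha hU$. Sum over the at most $(\Delta+2)n/h$ clusters. ∎

### B.3 Proof of Theorem 2

**Step 1: Menu size.** Use the edgeless graph, with all $\sigma_v=1$. Give each vertex the two tests $|y_v-U|$ and $|y_v+U|$ on $A_v$, and build the game of Lemma 4. For each $\zeta$, select the tests $|y_v-U\zeta_v|$, and call the resulting prior $\mathbf q_\zeta$.

By Lemma 5, at least half of all $\zeta$ have $\mathrm{err}(\zeta)\le4\Delta'\alpha nU$. Fix such a $\zeta$, and let $\mathbf w$ be $\varepsilon$-optimal for $\mathbf q_\zeta$. Lemma 4 and (B.1) give

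$$\sum_v|y_v(Y(\mathbf w))-U\zeta_v|\le\mathrm{err}(\zeta)+4Z+2\varepsilon FZ\le88\Delta'\alpha nU<nU/4 .$$

So $\zeta$ differs from the sign pattern of $(y_v(Y(\mathbf w)))_v$ in fewer than $n/4$ places. By Hoeffding's inequality, a fixed $\mathbf w$ satisfies this for at most an $e^{-n/8}$ fraction of all $\zeta$. Every $\varepsilon$-menu therefore has at least $\frac12e^{n/8}$ members. This proves (a).

**Step 2: Maximum cut.** Given an $n$-vertex graph of maximum degree at most $\Delta$, draw the signs $\sigma_v$ independently and uniformly. Give each edge $uv$ the test $|y_u+y_v|$ on $A_u\cup A_v$. This union is disjoint because adjacent vertices lie in different clusters. Give each vertex $\Delta$ copies of the test $\big||y_v|-U\big|$. Each pool meets at most $2\Delta h=\chi$ tests. Select all tests, and put $\Gamma^*=\min_Y\Gamma_{\mathcal T}(Y)$.

Let $\mu$ be the minimum number of uncut edges. For any $Y$, let $\zeta_v$ be the sign of $y_v$, with zero counted as positive. Then

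$$U|\zeta_u+\zeta_v|\le|y_u+y_v|+\big||y_u|-U\big|+\big||y_v|-U\big|.$$

Summing over edges gives $\Gamma^*\ge2U\mu$. Conversely, for a fixed optimal cut $\zeta$, the triangle inequality gives $\Gamma^*\le2U\mu+2\Delta\,\mathrm{err}(\zeta)$. By Lemma 5 and Markov's inequality, with probability at least $0.9$,

$$\mu\le\Gamma^*/(2U)\le\mu+20\Delta'\alpha n.$$

If $\mathbf w$ is $10\varepsilon$-optimal, Lemma 4 places $\ell(\mathbf w)$ in $[\Gamma^*/2-2Z,\ \Gamma^*/2+10\varepsilon FZ]$. With (B.1), this gives

$$|\ell(\mathbf w)/U-\mu|\le160\Delta'\alpha n<\gamma n/2 .$$

Now take a graph with $n_0$ vertices. Choose an index $i=\Theta(n_0)$ for which $n\ge n_0$. Apply the reduction to $\lfloor n/n_0\rfloor$ disjoint copies of the graph, padded with isolated vertices. Dividing by the number of copies estimates its maximum cut within $\gamma n_0$. The game has size $\mathrm{poly}(n_0)$, and $\Phi=\Theta(n_0)$. So finding a $10\varepsilon$-optimal strategy with probability $0.9$ in the time stated in (b) would contradict Fact 1. Any constant success probability can be raised to $0.9$ by repeating and keeping the best output.

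**Step 3: Learning.** In each round, draw a pair independently from $\mathbf q$, and send the learner $C$ attackers with that type and intensity. If its normalized average regret is at most $\varepsilon$ on every sequence, then

$$\mathbb E\Big[\max_{\mathbf w}f_{\mathbf q}(\mathbf w)-\frac1T\sum_{t'=1}^Tf_{\mathbf q}(\mathbf w(t'))\Big]\le\varepsilon F .$$

By Markov's inequality, the best strategy played is $10\varepsilon$-optimal with probability at least $0.9$. We find it by evaluating $f_{\mathbf q}$, so Step 2 applies. ∎

## Appendix C. Proof of single-type hardness

*Proof of Theorem 3.* **Step 1: A placement problem.** We reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979). Suppose there are $m\ge1$ triples and $u\ge3$ elements, where $3\mid u$. Put $D=m+u-1$ and $n=3m\le3D$. Assign the slots $0,\dots,m-1$ to the triples and $m,\dots,D$ to the elements.

Create a switch $j$ for each of the $n$ incidences. Let $r_j$ be the slot of its triple and $e_j$ the slot of its element. A *placement* is an integer vector $x$ with $r_j\le x_j\le D$. Let $y_p=|\{j:x_j\ge p\}|$. Put $g_p(y)=\mathbf 1[3\nmid y]$ for $p<m$, and $g_p(y)=\mathbf 1[y\ne D+1-p]$ for $p\ge m$. Define

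$$H(x)=\sum_{p=1}^Dg_p(y_p)+\sum_j(x_j-r_j)(x_j-e_j)^2 .$$

This nonnegative integer vanishes exactly when every switch is at $r_j$ or $e_j$, every triple slot holds zero or three switches, and every element slot holds one. Hence $\min H=0$ if and only if an exact cover exists.

Put $\pi(z)=z^3-3Dz^2$, $c_j=3D-r_j-2e_j\in[1,3D]$ and $a_j=2r_je_j+e_j^2$. Then

$$(z-r_j)(z-e_j)^2=\pi(z)+c_jz^2+a_jz-r_je_j^2 .\tag{C.1}$$

The game will produce $\pi(z)$ from markers, $c_jz^2$ from the cost of coverage, and $a_jz$ from the damage of the switch.

**Step 2: The game.** Let $\eta=1/(12n^2D)$ and $\sigma=10^{-5}D^{-9}$. The targets are the switches, markers $(p,i)\in[D]\times[n]$, and a *sink* $0$ with $u_0(w_0)=1-w_0$ and $d_0(w_0)=w_0$. We call $p$ the *layer* of marker $(p,i)$.

Switch $j$ has damage $4D^2-a_j$. Marker $(p,i)$ has damage

$$4D^2+\pi(p)-\pi(p-1)+g_p(i)-g_p(i-1).$$

All damages lie in $[0,8D^2]$. For these targets, $\lambda^r$ is $-\sigma$ times the damage and $\rho^r=0$. Their attacker utility is $(\sigma/D)(2D^2-\text{depth})$, where the depth at coverage $w$ is

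- $r_j^2+Dw/(\sigma c_j)$ for switch $j$;
- $\tau+(2D^2-\tau)w$ for marker $(p,i)$, with $\tau=p^2-(n+1-i)\eta$.

All utilities lie in the allowed ranges and are ratios of polynomially bounded integers. Let $F=1+Dn$, and let $\mathbf q$ be uniform on the intensities $1+pn$, $p\in[D]$. Put

$$\ell(\mathbf w)=(D/\sigma)(1-f_{\mathbf q}(\mathbf w)),\qquad\omega=1-w_0.$$

Only the sink gives positive payoff, so $\ell(\mathbf w)\ge D\omega/\sigma$.

**Step 3: Evaluating a strategy.** Suppose $\omega\le25\sigma D^4$. Then the sink is attacked first. Every marker moves by at most $2D^2\omega<\eta$. So the markers keep their order, and layer $p$ has depths in $[p^2-n\eta,p^2)$.

Let $x_j$ be the number of $p\in[D]$ for which switch $j$ is not attacked at intensity $1+pn$. Attacks are nested, so exactly $y_p$ switches are missed at that intensity. The attack thus contains all earlier layers and the first $y_p$ markers of layer $p$.

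For $p\le r_j$, the sink and $pn$ markers precede switch $j$, so $x_j\ge r_j$. If $x_j\ge1$, a marker of layer $x_j$ is attacked while $j$ is not. Switch $j$ therefore has depth at least $x_j^2-n\eta$, which is also true when $x_j=0$.

Switch $j$ lies in $D-x_j$ of the attacks, and $\sum_py_p(\pi(p)-\pi(p-1))=\sum_j\pi(x_j)$. Hence the total damage of the $D$ attacks is

$$A(x)=\text{const}+\sum_pg_p(y_p)+\sum_j\big(\pi(x_j)+a_jx_j\big).$$

By (C.1), there is a computable constant $H_0$ with

$$A(x)+\sum_jc_j(x_j^2-r_j^2)=H_0+H(x).\tag{C.2}$$

Taking $x=r$ shows that $H_0\le8nD^4\le24D^5$. Coverage reduces the damage of each attack by at most $8D^2\omega$, so

$$A(x)-8D^3\omega\le\ell(\mathbf w)-D\omega/\sigma\le A(x).\tag{C.3}$$

**Step 4: The gap.** If $H(x)=0$, cover each switch so that its depth is $x_j^2$, and put the remaining coverage on the sink. Then $\omega\le9\sigma D^3$, the induced placement is $x$, and $D\omega/\sigma=\sum_jc_j(x_j^2-r_j^2)$. By (C.2) and (C.3), $\ell(\mathbf w)\le H_0$.

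Conversely, suppose $\mathbf w\in\mathcal W_1$ has $\ell(\mathbf w)\le H_0+\frac12$. Then $\omega\le25\sigma D^4$, so Step 3 applies. The bound on the depths of the switches gives

$$D\omega/\sigma\ge\sum_jc_j(x_j^2-r_j^2)-3Dn^2\eta=\sum_jc_j(x_j^2-r_j^2)-\tfrac14 .$$

Since $8D^3\omega<\frac14$, equations (C.2) and (C.3) yield $\ell(\mathbf w)>H_0+H(x)-\frac12$. Thus $H(x)=0$.

Maximizing $f_{\mathbf q}$ within $\sigma/(2D)$ therefore decides whether an exact cover exists.

**Step 5: Learning.** A learner with regret $\mathrm{poly}(N)\,T^{1-\beta}$ has regret per round at most $\sigma/(20D)$ at some polynomial horizon. Feed it independent draws from $\mathbf q$, as in Step 3 of B.3. Accept if some strategy it plays has $\ell(\mathbf w)\le H_0+\frac12$. This happens with probability at least $0.9$ if an exact cover exists, and never otherwise. A polynomial-time learner would thus imply $\mathrm{NP}=\mathrm{RP}$. ∎
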